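\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{{\rm(\alph{enumi})}}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\pr}{\mathbb P}
\newcommand{\ex}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cX}{\mathcal X}
\newcommand{\fS}{\mathfrak S}
\newcommand{\one}{\mathbf 1}
\newcommand{\Fq}{F^{\leftarrow}}
\newcommand{\dagg}{d_{\rm agg}}
\newcommand{\ii}{\mathrm i}

\begin{document}

\title{Subsets of aggregation sets and a characterization\\ of aggregation robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}
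\maketitle

\begin{abstract}
A statistical functional is aggregation robust if it is weakly continuous on every aggregation set, that is, on the set of possible laws of a sum with prescribed marginals. Law-invariant convex risk measures on Orlicz hearts have this property because they are continuous for the $(\psi_k)$-weak topology. We study the converse. We first determine which sets of laws fit into a single aggregation set, and how heavy the tails of the marginals have to be. Three identically distributed summands always suffice. This leads to a characterization of all aggregation robust functionals on any Orlicz heart. For monetary risk measures, aggregation robustness is equivalent to $(\psi_k)$-weak continuity exactly when the Young function satisfies the $\nabla_2$-condition. Two summands do not suffice. For them, already the centered laws on an interval require unbounded marginals, whose possible tails are governed by a logarithmic integral.
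\end{abstract}

\section{Introduction and problem statement}

In \cite{KSZ}, Kr\"atschmer, Schied and Z\"ahle investigated the sets of distributions on which the weak topology agrees with a finer topology defined through moments. On these so-called w-sets, every functional that is continuous for the finer topology has a qualitatively robust plug-in estimator. One of their main examples is the set of all laws of a sum with given marginals. They deduced that every law-invariant convex risk measure on an Orlicz heart is aggregation robust in the sense of Embrechts, Wang and Wang \cite{EWW}. Here we ask whether this argument can be reversed. How much continuity does a functional need in order to withstand a misspecified dependence structure?

To make this precise, let $\cM_1$ be the set of all Borel probability measures on $\R$. We write $\Fq_\nu$ for the left-continuous quantile function of $\nu\in\cM_1$, and $m(\nu)$ for its mean if the latter exists. For $\mu_1,\dots,\mu_d\in\cM_1$ the \emph{aggregation set}
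$$
 \fS(\mu_1,\dots,\mu_d):=\{\text{law of }X_1+\dots+X_d:\ X_i\text{ has law }\mu_i,\ i=1,\dots,d\}
$$
is convex and weakly compact, because the set of all couplings is. If $X$ has law $\mu$, we put
$$
 X^*(u):=\mu^*(u):=\inf\{t\ge0:\pr[|X|>t]\le u\},\qquad u\in(0,1).
$$
Function spaces are taken over $(0,1)$ with Lebesgue measure. A vector space $\cX\subseteq L^0$ is called \emph{admissible} if it contains the constants and if $X^*\le Y^*$ and $Y\in\cX$ imply $X\in\cX$. The set of laws of its elements is denoted by $\cM(\cX)$. By an aggregation set \emph{in} $\cM(\cX)$ we mean one whose marginals all belong to $\cM(\cX)$.

\begin{definition}
Let $\cX$ be admissible and $\Sigma$ be a metric space. A functional $T:\cM(\cX)\to\Sigma$ is \emph{$d$-aggregation robust} if its restriction to $\fS(\mu_1,\dots,\mu_d)$ is weakly continuous for all $\mu_1,\dots,\mu_d\in\cM(\cX)$. It is \emph{aggregation robust} if this holds for every $d\in\N$.
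\end{definition}

Let $\Psi$ be a finite Young function, i.e., a convex function $\Psi:\R_+\to\R_+$ with $\Psi(0)=0$ and $\Psi(x)\to\infty$ as $x\to\infty$. The Orlicz heart
$$
 H^\Psi:=\{X\in L^0:\ \ex[\Psi(c|X|)]<\infty\text{ for all }c>0\}
$$
is admissible. With the Luxemburg norm $\|\cdot\|_\Psi$ it is a Banach lattice in which dominated a.e.\ convergence implies norm convergence; see \cite[Section 2.1]{ES}. Put $\psi_k:=\Psi(k|\cdot|)$. A sequence $(\nu_n)$ converges to $\nu$ in the metrizable \emph{$(\psi_k)$-weak topology} of $\cM(H^\Psi)$ if it converges weakly and $\int\psi_k\,d\nu_n\to\int\psi_k\,d\nu$ for all $k\in\N$. By \cite[Theorem 6.1]{KSZ},
\begin{equation}\label{quantile}
 \nu_n\to\nu\ \ (\psi_k)\text{-weakly}\quad\Longleftrightarrow\quad\|\Fq_{\nu_n}-\Fq_\nu\|_\Psi\to0 .
\end{equation}
A \emph{w-set} is a subset of $\cM(H^\Psi)$ on which this topology equals the weak one. The following facts are known.
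\begin{itemize}
\item[(I)] A distortion risk measure on $L^\infty$ is aggregation robust if and only if its distortion function is continuous \cite{EWW}.
\item[(II)] Aggregation sets in $\cM(H^\Psi)$ are w-sets. Hence every $(\psi_k)$-weakly continuous functional is aggregation robust, and this covers all law-invariant convex risk measures on $H^\Psi$ \cite[Proposition 3.9, Theorems 4.16 and 4.23]{KSZ}.
\end{itemize}
Pesenti, Millossovich and Tsanakas \cite{PMT} gave further sufficient conditions for convex risk measures, in which the marginals may vary as well.

A converse of (II) requires that prescribed sequences of laws be placed in \emph{one} aggregation set. Little seems to be known about this. Mao, Wang and Wang \cite{MWW} showed that the aggregation set of $d\ge3$ standard uniform marginals consists of all laws that are dominated in convex order by the uniform law on $[0,d]$. This settles the case of laws with a common mean and a common compact support. Puccetti, Rigo, Wang and Wang \cite{PRWW} showed that three non-integrable marginals can produce a whole interval of Dirac measures. The next example shows that a common mean and compactness are not enough in general.

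\begin{example}\label{ex intro}
For $a,b>0$ let $\nu_{a,b}$ be the law on $\{-a,b\}$ with mean zero, and put $\nu_n:=\nu_{1/\log n,\,n}$ for $n\ge2$. Then $\int|x|\,\nu_n(dx)\to0$, so $\{\delta_0,\nu_2,\nu_3,\dots\}$ is a compact w-set of centered laws in $\cM(L^1)$. Yet we will see in Subsection \ref{sec L1} that an aggregation set with integrable marginals can contain only finitely many of the $\nu_n$, whatever the number of summands. \hfill$\Diamond$
\end{example}

In Section \ref{sec main} we characterize the subsets of aggregation sets for every admissible space (Theorem \ref{main} and Corollary \ref{subsets}). From this we obtain a description of all aggregation robust functionals on an Orlicz heart (Theorem \ref{functionals}), the exact range of validity of the converse of (II) (Theorem \ref{nabla}), and a Hampel-type criterion. Section \ref{sec examples} treats integrable marginals and sums of two terms. The proofs are given in Sections \ref{sec proofs} and \ref{sec remaining}.

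\section{Subsets of aggregation sets and applications to robustness}\label{sec main}

Two quantities matter: the size of the quantiles, and the variation of the trimmed means. For $\nu,\nu'\in\cM_1$ and $u\in(0,1]$ let
$$
 q_\nu(u):=\sup_{u/2\le v\le1-u/2}|\Fq_\nu(v)|,\qquad
 m_\nu(u):=\int_{u/2}^{1-u/2}\Fq_\nu(v)\,dv,
$$
$$
 D_{\nu,\nu'}(u):=\frac{m_\nu(u)-m_{\nu'}(u)}{u}.
$$
To a nonempty set $M\subseteq\cM_1$ we assign the nonincreasing function
$$
 h_M(u):=\sup\big\{q_\nu(v)\vee|D_{\nu,\nu'}(v)|:\ \nu,\nu'\in M,\ u\le v<1\big\},\qquad u\in(0,1).
$$
It is finite everywhere if and only if $M$ is tight. Our first theorem shows that, up to constants, $h_M$ describes the lightest marginals from which all laws in $M$ can be generated.

\begin{theorem}\label{main}
Let $M\subseteq\cM_1$ be nonempty.
\begin{itemize}
\item[\rm(i)] If $M\subseteq\fS(\mu_1,\dots,\mu_d)$, then $h_M(u)\le3\sum_{i=1}^d\mu_i^*\big(u/(4d)\big)$ for all $u\in(0,1)$.
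\item[\rm(ii)] If $M$ is tight, then there exists $\mu\in\cM_1$ such that $M\subseteq\fS(\mu,\mu,\mu)$ and $\mu^*(u)\le8\,h_M(u/4)$ for all $u\in(0,1)$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{subsets}
For an admissible space $\cX$ and a nonempty set $M\subseteq\cM_1$, the following are equivalent.
\begin{enumerate}
\item $M$ is contained in an aggregation set in $\cM(\cX)$.
\item $M\subseteq\fS(\mu,\mu,\mu)$ for some $\mu\in\cM(\cX)$.
\item There is $g\in\cX$ such that for all $\nu,\nu'\in M$ we have $|\Fq_\nu|\le g$ and $|D_{\nu,\nu'}|\le g$ a.e.
\end{enumerate}
\end{corollary}

Weakly convergent sequences are tight. So Theorem \ref{main}(ii) already answers our question for $\cX=L^0$: \emph{a functional on $\cM_1$ is aggregation robust if and only if it is weakly continuous.}

\begin{remark}\label{credit}
For a set $M$ with two elements, the equivalence of (a) and (c) is in essence a probabilistic form of a theorem of Figiel and Kalton \cite{FK}. They describe the span of the differences of equimeasurable functions by means of a Ces\`aro average; see \cite{DFWW} for the counterpart in operator ideals. The point of Corollary \ref{subsets} is that one triple of marginals serves all members of an arbitrary family at once. \hfill$\Diamond$
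\end{remark}

Now let $\cX=H^\Psi$. For $\nu,\nu'\in\cM(H^\Psi)$ we write $\nu\sim\nu'$ if $D_{\nu,\nu'}\in H^\Psi$. This is an equivalence relation. By Corollary \ref{subsets} it holds exactly when $\nu$ and $\nu'$ lie in a common aggregation set in $\cM(H^\Psi)$, and so it implies $m(\nu)=m(\nu')$. We define a metric on $\cM(H^\Psi)$ by
$$
 \dagg(\nu,\nu'):=
 \begin{cases}
 1\wedge\big(\|\Fq_\nu-\Fq_{\nu'}\|_\Psi+\|D_{\nu,\nu'}\|_\Psi\big)&\text{if }\nu\sim\nu',\\
 1&\text{otherwise.}
 \end{cases}
$$

\begin{theorem}\label{functionals}
For any finite Young function $\Psi$ and any $T:\cM(H^\Psi)\to\Sigma$, the following are equivalent.
\begin{enumerate}
\item $T$ is aggregation robust.
\item $T$ is weakly continuous on $\fS(\mu,\mu,\mu)$ for every $\mu\in\cM(H^\Psi)$.
\item $T$ is continuous for $\dagg$.
\end{enumerate}
\end{theorem}

We call $T:\cM(H^\Psi)\to\R$ \emph{cash additive} if $T(\nu*\delta_c)=T(\nu)+c$ for all $\nu$ and all $c\in\R$. It is a \emph{monetary risk functional} if, in addition, $\Fq_\nu\le\Fq_{\nu'}$ implies $T(\nu)\le T(\nu')$. These are the law-invariant monetary risk measures, written as functions of the loss distribution. Convexity is not assumed. Whether (II) can be reversed depends on the \emph{$\nabla_2$-condition}:
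\begin{equation}\label{nabla2}
 \text{there exist $\ell>1$ and $x_0>0$ with $\Psi(\ell x)\ge2\ell\,\Psi(x)$ whenever $x\ge x_0$.}
\end{equation}
It holds for $x^p$ with $p>1$ and for $e^x-1$. It fails for $x$ and for $x\log(1+x)$.

\begin{theorem}\label{nabla}
For a finite Young function $\Psi$, the following are equivalent.
\begin{enumerate}
\item $\Psi$ satisfies the $\nabla_2$-condition.
\item Any two laws in $\cM(H^\Psi)$ with the same mean lie in a common aggregation set in $\cM(H^\Psi)$.
\item A functional on $\cM(H^\Psi)$ is aggregation robust if and only if its restriction to each set $\{\nu:m(\nu)=c\}$, $c\in\R$, is $(\psi_k)$-weakly continuous.
\item Every aggregation robust cash additive functional on $\cM(H^\Psi)$ is $(\psi_k)$-weakly continuous.
\item Every aggregation robust monetary risk functional on $\cM(H^\Psi)$ is $(\psi_k)$-weakly continuous.
\end{enumerate}
If these conditions fail, then some monetary risk functional is constant on every aggregation set in $\cM(H^\Psi)$ and $(\psi_k)$-weakly continuous at no point.
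\end{theorem}

Thus a law-invariant monetary risk measure on $L^p$, $1<p<\infty$, is aggregation robust if and only if it is continuous for the $p$-Wasserstein metric. On $L^1$ this is false.

We turn to estimation. Let $\widehat T_n$ be the value of $T$ at the empirical measure of $n$ i.i.d.\ observations. Assume that it is measurable, and let $\mathcal L_n(\nu)$ be its law when the observations have law $\nu$. Write $d_{\rm P}$ for the Prohorov metric. The sequence $(\widehat T_n)$ is \emph{weakly consistent} if $\mathcal L_n(\nu)\to\delta_{T(\nu)}$ weakly for every $\nu$. It is \emph{robust on $M$} if, for every $\nu\in M$, we have $\sup_nd_{\rm P}(\mathcal L_n(\nu'),\mathcal L_n(\nu))\to0$ as $\nu'\to\nu$ weakly within $M$. The following variant of Hampel's theorem \cite{Ha,Cu} shows that robustness needs to be tested on aggregation sets only.

\begin{corollary}\label{hampel}
Let $\Psi$ satisfy \eqref{nabla2} and let $T:\cM(H^\Psi)\to\R$ be cash additive. Then the following are equivalent.
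\begin{enumerate}
\item $T$ is $(\psi_k)$-weakly continuous.
\item $(\widehat T_n)$ is weakly consistent and robust on every w-set.
\item $(\widehat T_n)$ is weakly consistent and robust on $\fS(\mu,\mu,\mu)$ for every $\mu\in\cM(H^\Psi)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Assume (a). Robustness on w-sets is then \cite[Theorem 2.6(i)]{KSZ}. Consistency holds because empirical measures converge $(\psi_k)$-weakly almost surely, by the strong law of large numbers. By (II), (b) implies (c). Under (c), letting $n\to\infty$ gives
$$
 1\wedge|T(\nu')-T(\nu)|\le\sup_nd_{\rm P}(\mathcal L_n(\nu'),\mathcal L_n(\nu)).
$$
So $T$ is weakly continuous on each $\fS(\mu,\mu,\mu)$, and Theorems \ref{functionals} and \ref{nabla} yield (a).
\end{proof}

\section{Examples and counterexamples}\label{sec examples}

\subsection{Integrable marginals}\label{sec L1}

For $0<a\le b$, the two-point law of Example \ref{ex intro} satisfies
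\begin{equation}\label{two point}
 |D_{\nu_{a,b},\delta_0}(u)|=
 \begin{cases}
 (b-a)/2&\text{if }u\le2a/(a+b),\\
 a(1-u)/u&\text{otherwise.}
 \end{cases}
\end{equation}
The integral of this function equals $a\log\frac{a+b}{2a}$. For $\Psi(x)=x$ and the laws $\nu_n$ of Example \ref{ex intro} we therefore get $\dagg(\nu_n,\delta_0)\to1$. An aggregation set in $\cM(L^1)$ that contains a subsequence of $(\nu_n)$ also contains its weak limit $\delta_0$. This is impossible, since $\dagg(\cdot,\delta_0)$ is aggregation robust by Theorem \ref{functionals}.

For integrable $\nu$, consider the average over the two tails,
\begin{equation}\label{G}
 G_\nu(u):=\frac{m(\nu)-m_\nu(u)}u=\frac1u\int_{(0,u/2)\cup(1-u/2,1)}\Fq_\nu(v)\,dv .
\end{equation}
We have $D_{\nu,\delta_{m(\nu)}}=m(\nu)-G_\nu$. So $\nu$ shares an aggregation set in $\cM(L^1)$ with a Dirac measure if and only if $G_\nu\in L^1$. This is Davis's criterion \cite{Da} for $\nu$ to be the law of the real part of a function in the Hardy space of exponent one on the circle. For laws on $\R_+$ it amounts to $\int x\log^+x\,\nu(dx)<\infty$.

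Maccheroni, Marinacci, Wang and Wu \cite[Proposition 2]{MMWW} proved, for random variables with all moments, that a preference which is indifferent to the dependence between two summands depends only on the mean. By Theorem \ref{nabla}(b), indifference to the dependence between any number of summands has this consequence on $H^\Psi$ exactly under the $\nabla_2$-condition. In particular it does not have this consequence on $L^1$.

\subsection{Sums of two terms}

Let $M_0$ be the set of all laws on $[-1,1]$ with mean zero. By Kwapie\'n's theorem, each single member of $M_0$ is the law of a difference of two bounded, identically distributed random variables; see \cite{BBS}. By \cite{MWW}, or by Corollary \ref{subsets}, three bounded marginals generate all of $M_0$ at once. For two marginals the situation is different.

\begin{theorem}\label{ingham}
For a finite Young function $\Psi$, the following are equivalent.
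\begin{enumerate}
\item $M_0\subseteq\fS(\mu_1,\mu_2)$ for some $\mu_1,\mu_2\in\cM(H^\Psi)$.
\item $M_0\subseteq\fS(\mu,\mu)$ for some symmetric $\mu\in\cM(H^\Psi)$.
\item $\displaystyle\int_1^\infty\frac{\log(1+\Psi(x))}{x^2}\,dx<\infty$.
\end{enumerate}
\end{theorem}

So the marginals can have tails $O(\exp(-x^\beta))$ for any $\beta<1$, but they cannot have an exponential moment. The next result shows that the number three in Theorem \ref{functionals} cannot be lowered either.

\begin{theorem}\label{two}
\begin{itemize}
\item[\rm(i)] For every finite Young function $\Psi$ there is a real-valued functional on $\cM(H^\Psi)$ that is $2$-aggregation robust but not $3$-aggregation robust.
\item[\rm(ii)] For $1<p<\infty$ there is a monetary risk functional on $\cM(L^p)$ with these properties.
\end{itemize}
\end{theorem}

We have not determined for which other Young functions the example can be chosen monetary.

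\section{Proofs of results from Section \ref{sec main}}\label{sec proofs}

We will use the following consequence of the definition of $\Fq_\nu$:
\begin{equation}\label{q bound}
 \nu[\{|x|>t\}]<u/2\quad\Longrightarrow\quad q_\nu(u)\le t .
\end{equation}
We write $[x]_t:=(-t)\vee(x\wedge t)$ for truncation and $\langle x\rangle:=x-\lfloor x\rfloor$ for the fractional part.

\subsection{Proof of Theorem \ref{main}}

\subsubsection{Proof of part (i)}

Fix $u$ and put $t_i:=\mu_i^*(u/(4d))$, $t:=\sum_it_i$ and $c:=\sum_i\int[x]_{t_i}\,\mu_i(dx)$. Let $\nu\in M$ be the law of $S=\sum_iX_i$, where $X_i$ has law $\mu_i$. The variable $\widetilde S:=\sum_i[X_i]_{t_i}$ satisfies
$$
 |\widetilde S|\le t,\qquad\ex[\widetilde S]=c,\qquad\pr[S\ne\widetilde S]\le u/4 .
$$
Hence $q_\nu(u)\le t$ by \eqref{q bound}. So $[\Fq_\nu]_t=\Fq_\nu$ on $[u/2,1-u/2]$, which gives $|\ex[[S]_t]-m_\nu(u)|\le ut$. Moreover, $|\ex[[S]_t]-c|\le2t\,\pr[S\ne\widetilde S]\le ut/2$. Since $c$ does not depend on $\nu$, we obtain $|D_{\nu,\nu'}(u)|\le3t$ for all $\nu,\nu'\in M$. The claim follows because $t$ is nonincreasing in $u$. \qed

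\subsubsection{Proof of part (ii)}

We round a shifted version of the sum at random, either to zero or to one of a fixed sequence of levels. The rounded value is the third summand, and the rounding error is split into two summands with fixed laws. The level is chosen so that the law of the rounded value is fixed too. The splitting is the dithering device of signal processing \cite{Sc}; the underlying rotation coupling also appears in \cite[Lemma 3.7]{MWW}. The idea of passing mean from one scale to the next is present in \cite{FK} and \cite[Example 2.6]{PRWW}.

\emph{Step 1: The levels.} Put $h_k:=h_M(2^{-k})$ and $L_k:=3h_k$ for $k\ge1$, and
$$
 c_k:=\inf_{\nu'\in M}m_{\nu'}(2^{-k}),\qquad k\ge0 .
$$
These numbers are finite and depend only on $M$, and $(h_k)$ is nondecreasing. Let $V,W,U_0,U_1$ be independent and uniform on $(0,1)$. Then $\widetilde V:=2\min\{V,1-V\}$ is uniform too. Define $K\in\N$ by $2^{-K}\le\widetilde V<2^{1-K}$, so that $\pr[K=k]=2^{-k}$.

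Fix $\nu\in M$ and let $S:=\Fq_\nu(V)$. Then $|S|\le h_K$ and $\ex[S\one_{\{K\le k\}}]=m_\nu(2^{-k})$ for $k\ge0$. The variable $S':=S+2h_K$ satisfies $h_K\le S'\le L_K$. Therefore, for $k\ge1$,
\begin{equation}\label{bk}
 b_k:=\ex[S'\one_{\{K=k\}}]=m_\nu(2^{-k})-m_\nu(2^{1-k})+2^{1-k}h_k\ \ge\ 2^{-k}h_k .
\end{equation}

\emph{Step 2: The choice of the level.} Let $e_k:=m_\nu(2^{-k})-c_k$. Then $e_0=0$. For $k\ge1$, the definition of $h_M$ and \eqref{bk} give
$$
 0\le e_k\le2^{-k}h_k\le b_k .
$$
With the convention $0/0:=0$, put $I:=\one_{\{W\le e_K/b_K\}}$ and $J:=K+I$. Since $W$ is independent of $V$, we have $\ex[S'\one_{\{K=k,\,I=1\}}]=e_k$. By \eqref{bk},
\begin{equation}\label{balance}
 \ex[S'\one_{\{J=k\}}]=b_k-e_k+e_{k-1}=2^{1-k}h_k+c_k-c_{k-1},\qquad k\ge1 .
\end{equation}
The right-hand side does not depend on $\nu$.

\emph{Step 3: The three summands.} Let $\xi:=S'/L_J\in[0,1]$ and
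\begin{align*}
 X&:=-2h_K-L_KU_0-L_{K+1}U_1,\\
 Y&:=L_{K+I}\,\langle U_I+\xi\rangle+L_{K+1-I}\,U_{1-I},\\
 Z&:=L_J\,\lfloor U_I+\xi\rfloor .
\end{align*}
Then $X+Y+Z=-2h_K+L_J\xi=S$, and $X$ does not involve $\nu$.

Conditionally on $(V,W)$, the variables $K$, $I$, $\xi$ are constant, and $\langle U_I+\xi\rangle$ and $U_{1-I}$ are independent and uniform. Hence $Y$ has the same law as $L_KU_0+L_{K+1}U_1$, which does not involve $\nu$.

Under the same conditioning, $\lfloor U_I+\xi\rfloor$ is a Bernoulli variable with mean $\xi$. So the restriction of the law of $Z\ge0$ to $(0,\infty)$ equals
$$
 \sum_{k:\,L_k>0}\frac{\ex[S'\one_{\{J=k\}}]}{L_k}\,\delta_{L_k}.
$$
By \eqref{balance}, the law of $Z$ does not depend on $\nu$ either.

\emph{Step 4: Symmetrization.} Let $\mu$ be the average of the laws of $X$, $Y$ and $Z$. An independent, uniformly distributed permutation of $(X,Y,Z)$ yields three variables with law $\mu$ and sum $S$. Thus $M\subseteq\fS(\mu,\mu,\mu)$. Finally, $|X|$, $|Y|$ and $|Z|$ are all bounded by $8h_{K+1}\le8h_M(\widetilde V/4)$. As $h_M$ is nonincreasing, this gives $\mu^*(u)\le8h_M(u/4)$. \qed

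\subsection{Proof of Corollary \ref{subsets}}

If $g\in\cX$ and $n\in\N$, then $g^*(\cdot/n)\in\cX$, because this function has the same law as a sum of $n$ disjointly supported translates of $g^*\one_{(0,1/n)}$. The implication (b)$\Rightarrow$(a) is trivial.

(a)$\Rightarrow$(c): Theorem \ref{main}(i) gives $h_M\in\cX$. Take $g(v):=h_M(v)+h_M(2\min\{v,1-v\})$.

(c)$\Rightarrow$(b): Let $\nu,\nu'\in M$. By \eqref{q bound}, both $q_\nu$ and $q_{\nu'}$ are bounded by $g^*(\cdot/4)$. Fix $v\in(0,1)$. The set $\{g>g^*(v/4)\}$ has measure at most $v/4$, so there is $w\in[v/2,v]$ with $|D_{\nu,\nu'}(w)|\le g^*(v/4)$. Hence
$$
 v|D_{\nu,\nu'}(v)|\le w|D_{\nu,\nu'}(w)|+(v-w)\big(q_\nu(w)+q_{\nu'}(w)\big)\le2v\,g^*(v/8).
$$
Thus $h_M\le2g^*(\cdot/8)$. Theorem \ref{main}(ii) provides $\mu$ with $M\subseteq\fS(\mu,\mu,\mu)$ and $\mu^*\le16g^*(\cdot/32)\in\cX$. \qed

\subsection{Proof of Theorem \ref{functionals}}

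The implication (a)$\Rightarrow$(b) is trivial.

(b)$\Rightarrow$(c): Let $\dagg(\nu_n,\nu)\to0$. It suffices to show that every subsequence has a further subsequence along which $T(\nu_n)\to T(\nu)$. We may therefore assume that $\sum_n\dagg(\nu_n,\nu)<1$. Then
$$
 g:=|\Fq_\nu|+\sum_n\big(|\Fq_{\nu_n}-\Fq_\nu|+|D_{\nu_n,\nu}|\big)
$$
belongs to the Banach lattice $H^\Psi$. Since $D_{\nu_n,\nu_j}=D_{\nu_n,\nu}-D_{\nu_j,\nu}$, the set $\{\nu,\nu_1,\nu_2,\dots\}$ satisfies condition (c) of Corollary \ref{subsets}. It is thus contained in $\fS(\mu,\mu,\mu)$ for some $\mu\in\cM(H^\Psi)$. By \eqref{quantile} we have $\nu_n\to\nu$ weakly, and so $T(\nu_n)\to T(\nu)$.

(c)$\Rightarrow$(a): Let $\nu_n\to\nu$ weakly within an aggregation set in $\cM(H^\Psi)$, and let $g\in H^\Psi$ be given by Corollary \ref{subsets}(c). Then $\Fq_{\nu_n}\to\Fq_\nu$ a.e., and by domination also in $H^\Psi$ and in $L^1$. It follows that $D_{\nu_n,\nu}\to0$ pointwise, and by domination in $H^\Psi$. Hence $\dagg(\nu_n,\nu)\to0$ and $T(\nu_n)\to T(\nu)$. \qed

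\subsection{Proof of Theorem \ref{nabla}}

Put $f^{**}(u):=\frac1u\int_0^uf^*(v)\,dv$. The next lemma is a version of the classical Lorentz--Shimogaki theorem; see \cite[Section 3.5]{BS}. We include a proof for Orlicz hearts.

\begin{lemma}\label{hardy}
Condition \eqref{nabla2} holds if and only if $f^{**}\in H^\Psi$ for every $f\in H^\Psi$.
\end{lemma}

\begin{proof}
Assume \eqref{nabla2}. Iteration gives $\Psi(\ell^{-n}x)\le(2\ell)^{-n}\Psi(x)+\Psi(x_0)$ for all $x\ge0$ and $n\in\N$. So the functions $f_n(u):=\ell^{-n}f^*((2\ell)^{-n}u)$ satisfy $\int_0^1\Psi(f_n)\le\int_0^1\Psi(f^*)+\Psi(x_0)$. Splitting $(0,u)$ at the points $(2\ell)^{-n}u$ shows that $f^{**}\le2\ell\sum_{n\ge1}2^{-n}f_n$. By convexity,
$$
 \int_0^1\Psi\big(f^{**}/(2\ell)\big)\le\int_0^1\Psi(f^*)+\Psi(x_0).
$$
Applying this to all multiples of $f\in H^\Psi$ yields $f^{**}\in H^\Psi$.

Now suppose that \eqref{nabla2} fails, and put $\ell_n:=\exp(4^n)$. Choose $x_n$ with $\Psi(x_n)\ge1$ and $\Psi(\ell_nx_n)<2\ell_n\Psi(x_n)=:1/a_n$. Then $\ell_nx_n\one_{(0,a_n)}$ has norm at most one, so the nonincreasing function $f:=\sum_n2^{-n}\ell_nx_n\one_{(0,a_n)}$ belongs to $H^\Psi$. For $u\in[a_n,2^{-n}\ell_na_n]\subseteq(0,1)$ we have $f^{**}(u)\ge2^{-n}\ell_na_nx_n/u\ge x_n$. Since $\Psi(y)\ge y\Psi(x_n)/x_n$ for $y\ge x_n$, we get
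$$
 \int_0^1\Psi(f^{**})\ge2^{-n}\ell_na_n\Psi(x_n)\log(2^{-n}\ell_n)=2^{-n-1}(4^n-n\log2)
$$
for every $n$. Thus $f^{**}\notin H^\Psi$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{nabla}.}
(a)$\Rightarrow$(b) and (c): Let $M$ be a set of laws with a common mean whose quantile functions are bounded in modulus by some $g\in H^\Psi$. By \eqref{G},
$$
 |D_{\nu,\nu'}|=|G_\nu-G_{\nu'}|\le2g^{**}\qquad\text{for }\nu,\nu'\in M .
$$
Lemma \ref{hardy} and Corollary \ref{subsets} show that $M$ lies in an aggregation set in $\cM(H^\Psi)$. In particular (b) holds.

Next let $T$ be aggregation robust, and let $\nu_n\to\nu$ $(\psi_k)$-weakly with $m(\nu_n)=m(\nu)$. By \eqref{quantile}, every subsequence has a further subsequence along which $\|\Fq_{\nu_n}-\Fq_\nu\|_\Psi$ is summable. Together with $\nu$ it forms a set $M$ as above. Hence $T(\nu_n)\to T(\nu)$. The other implication in (c) follows from (II), since the mean is constant on every aggregation set in $\cM(H^\Psi)$.

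(c)$\Rightarrow$(d): We have $T(\nu)=m(\nu)+T(\nu*\delta_{-m(\nu)})$. By \eqref{quantile}, both $m$ and the centering map are $(\psi_k)$-weakly continuous. The implication (d)$\Rightarrow$(e) is trivial.

Finally, suppose that (a) fails. We prove the last assertion of the theorem and show that (b) and (e) fail. Define
$$
 R(\nu):=
 \begin{cases}
 m(\nu)&\text{if }G_\nu^+\in H^\Psi,\\
 m(\nu)+1&\text{otherwise.}
 \end{cases}
$$
The function $G_\nu$ increases with $\Fq_\nu$, and $G_{\nu*\delta_c}=G_\nu+c$. So $R$ is a monetary risk functional. If $\nu\sim\nu'$, then $m(\nu)=m(\nu')$ and $G_{\nu'}-G_\nu=D_{\nu,\nu'}\in H^\Psi$. Hence $R$ is constant on every aggregation set in $\cM(H^\Psi)$.

By Lemma \ref{hardy} there is $f\in H^\Psi$ with $f^{**}\notin H^\Psi$. Given $\nu\in\cM(H^\Psi)$, let $\nu_n$ and $\sigma_n$ be the laws of the nondecreasing functions
$$
 v\mapsto[\Fq_\nu(v)]_n\qquad\text{and}\qquad v\mapsto[\Fq_\nu(v)]_n+f^*(1-v)/n .
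$$
Both sequences converge $(\psi_k)$-weakly to $\nu$ by \eqref{quantile}. Now $G_{\nu_n}$ is bounded, whereas $G_{\sigma_n}\ge f^{**}/(2n)-n$. So $R(\nu_n)=m(\nu_n)$ and $R(\sigma_n)=m(\sigma_n)+1$. Thus $R$ is discontinuous at $\nu$, and (e) fails. Since $R(\sigma_1)\ne R(\delta_{m(\sigma_1)})$, (b) fails too. \qed

\section{Remaining proofs}\label{sec remaining}

We need two constraints that are specific to sums of two terms. The second one uses a truncation in the spirit of Simons \cite{Si}. It expresses a loss of integrability that is familiar from the coboundary equation \cite{AR}. Write $\widehat\mu$ for the characteristic function of $\mu$, and put
$$
 \Pi_\nu^+(t):=\int(x-t)^+\,\nu(dx),\qquad\Pi_\nu^-(t):=\int(t-x)^+\,\nu(dx).
$$

\begin{lemma}\label{constraints}
Let $\sigma,\sigma'\in\fS(\mu_1,\mu_2)$.
\begin{itemize}
\item[\rm(i)] If $\delta_0\in\fS(\mu_1,\mu_2)$, then $|1-\zeta|\,|\widehat\mu_1(t)|\le\int|e^{\ii tx}-\zeta|\,\sigma(dx)$ for all $t\in\R$ and $\zeta\in\mathbb C$.
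\item[\rm(ii)] If $\mu_1,\mu_2$ are integrable and $\tau(t):=(\mu_1+\mu_2)[\{|x|>t\}]$, then
$$
 \Pi^+_{\sigma'}(2t)\le\Pi^+_\sigma(s)+\Pi^-_{\sigma'}(-s)+2s\,\tau(t)\qquad\text{for all }s,t\ge0 .
$$
\end{itemize}
\end{lemma}

\begin{proof}
(i): Here $\mu_2$ is the reflection of $\mu_1$. So $\sigma$ is the law of $X-X'$, where $X$ and $X'$ both have law $\mu_1$. Now take absolute values in
$$
 (1-\zeta)\widehat\mu_1(t)=\ex\big[e^{\ii tX'}\big(e^{\ii t(X-X')}-\zeta\big)\big].
$$

(ii): Let $\varphi(x):=x-[x]_t$. Then $\varphi(x)+\varphi(y)=\int_{-y}^x\one_{\{|r|>t\}}\,dr$. With $z:=x+y$ and $\chi:=\one_{\{|x|\vee|y|>t\}}$, this lies between $(z-2t)^+-z^-\chi$ and $z^+\chi$. Hence
$$
 (z-2t)^+-(-s-z)^+-s\chi\ \le\ \varphi(x)+\varphi(y)\ \le\ (z-s)^++s\chi .
$$
The middle term has the same integral under every coupling of $\mu_1$ and $\mu_2$. Integrate the first inequality against a coupling that produces $\sigma'$, and the second against one that produces $\sigma$.
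\end{proof}

\subsection{Proof of Theorem \ref{ingham}}

Put $\theta:=\log(1+\Psi)$. The implication (b)$\Rightarrow$(a) is trivial.

(a)$\Rightarrow$(c): Apply Lemma \ref{constraints}(i) with $\sigma=\nu_{a,a}$, $t=\pm\pi/a$ and $\zeta=-1$, for $0<a\le1$. It shows that $\widehat\mu_1$ vanishes outside $(-\pi,\pi)$. Hence $\mu_1$ has a density $f\in L^2(\R)$. By a theorem of Paley and Wiener \cite[Theorem XII]{PW}, a nonzero $f\in L^2(\R)$ whose Fourier transform vanishes on a half-line satisfies $\int|\log|f(x)||\,(1+x^2)^{-1}dx<\infty$. Since $\log y\le y$, we have
$$
 \theta(|x|)\le f(x)\big(1+\Psi(|x|)\big)+|\log f(x)|\quad\text{a.e.}
$$
The first term on the right is integrable because $\mu_1\in\cM(H^\Psi)$. This gives (c).

(c)$\Rightarrow$(b): We construct a symmetric law $\mu\in\cM(H^\Psi)$ that has every law on $[-1,1]$ as a convolution factor. The construction adapts the infinite products of Ingham \cite{In}, using factors without real zeros.

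\emph{Step 1: The factor.} Consider the even entire function
$$
 g(z):=\frac{6(z-\sin z)}{z^3}=3\int_0^1(1-s)^2\cos(sz)\,ds .
$$
On $\R$ we have $0<g\le1=g(0)$, the function $(1+x^2)g(x)$ is bounded away from zero, and $g(x)\le e^{-1}$ for $|x|\ge8$. On $\mathbb C$ we have $|g(z)|\le Ce^{|{\rm Im}\,z|}/(1+|z|^2)$ for some constant $C$. Since $1+x^2\le2(1+|x+z|^2)(1+|z|^2)$, there is $C'\ge1$ such that
$$
 |g(x+z)|\le C'e^{2|z|}g(x)\qquad\text{for }x\in\R,\ z\in\mathbb C .
$$
Cauchy's estimate on the circle $|z|=n$ now gives $|g^{(n)}|\le\kappa^ng$ on $\R$ for all $n\ge1$, where $\kappa:=C'e^2$.

\emph{Step 2: The density.} As $\theta$ is nondecreasing, (c) gives $\sum_j2^{-j}\theta(2^j)<\infty$. Choose $j_1<j_2<\cdots$ with $\sum_{j\ge j_k}2^{-j}\theta(2^{j+k})\le2^{-k}$, and let
$$
 n_j:=j+\Big\lceil\sum_{k:\,j_k\le j}\theta(2^{j+k})\Big\rceil .
$$
Then $\sum_jn_j2^{-j}<\infty$. Choose $j_0\in\N$ with $\kappa\sum_{j\ge j_0}n_j2^{-j}\le1/4$ and put
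$$
 f(x):=\prod_{j\ge j_0}g(2^{-j}x)^{n_j}.
$$
The product converges locally uniformly on $\mathbb C$, and $f$ is even and positive on $\R$. By Leibniz's rule, bounds $|g_1^{(n)}|\le\alpha^ng_1$ and $|g_2^{(n)}|\le\beta^ng_2$ for all $n\ge0$ imply $|(g_1g_2)^{(n)}|\le(\alpha+\beta)^ng_1g_2$. Applying this to the partial products, we obtain
\begin{equation}\label{derivatives}
 |f^{(n)}|\le4^{-n}f\quad\text{on $\R$ for all }n\ge0 .
\end{equation}
If $j\ge j_0\vee j_{k+4}$ and $2^{j+3}\le|x|<2^{j+4}$, then
$$
 f(x)\big(1+\Psi(2^k|x|)\big)\le\exp\big(-n_j+\theta(2^{j+k+4})\big)\le e^{-j}.
$$
As $\sum_j2^je^{-j}<\infty$, a multiple of $f$ is the density of a symmetric law $\mu\in\cM(H^\Psi)$. We denote this density by $f$ again. It still satisfies \eqref{derivatives}.

\emph{Step 3: Convolution factors.} Let $\lambda$ be any law on $[-1,1]$, and put $Qh:=h-\lambda*h$. For smooth $h$, the mean value theorem gives $|(Qh)^{(n)}(x)|\le\sup_{|y|\le1}|h^{(n+1)}(x+y)|$. By \eqref{derivatives} we have $f(x+y)\le e^{1/4}f(x)\le2f(x)$ for $|y|\le1$. Induction on $l$ therefore yields
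$$
 |(Q^lf)^{(n)}|\le2^{-l}4^{-n}f\qquad\text{for all }l,n\ge0 .
$$
So $w:=\sum_{l\ge0}Q^lf$ converges uniformly, and $w\ge f-\sum_{l\ge1}2^{-l}f=0$. Moreover $\lambda*w=w-Qw=f$. In particular, $w$ is a probability density.

\emph{Step 4: The couplings.} Let $a,b\in(0,1]$ and $L:=a+b$. Apply Step 3 to the uniform law on $[-L/2,L/2]$. Let $W$ have density $w$, and let $U$ be independent of $W$ and uniform on $(0,1)$. Then
$$
 X:=-W-L\big(U-\tfrac12\big)\qquad\text{and}\qquad Y:=W+L\big(\langle U+b/L\rangle-\tfrac12\big)
$$
both have law $\mu$. Their sum is centered and takes only the values $b$ and $-a$. Thus $\nu_{a,b}\in\fS(\mu,\mu)$. Since $M_0$ is the weakly closed convex hull of these two-point laws, we get $M_0\subseteq\fS(\mu,\mu)$. \qed

\subsection{Proof of Theorem \ref{two}}

\subsubsection{Proof of part (i)}

By \eqref{two point} and dominated convergence, $\dagg(\nu_{a,b},\delta_0)\to0$ as $a\downarrow0$ for fixed $b$. Choose $a_n\in(0,1)$ such that $\nu_n:=\nu_{a_n,n}$ satisfies $\dagg(\nu_n,\delta_0)\to0$. Let $t_n:=2\pi/(n+a_n)$. On the support of $\nu_n$, the function $e^{\ii t_nx}$ takes the constant value $\zeta_n:=e^{-\ii t_na_n}\ne1$. Define $T:=\sup_nT_n$, where
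$$
 T_n(\nu):=\Big(1-n\,d_{\rm P}(\nu,\nu_n)-\frac{2}{|1-\zeta_n|}\int|e^{\ii t_nx}-\zeta_n|\,\nu(dx)\Big)^+ .
$$
Then $T(\nu_n)=1$ and $T(\delta_0)=0$. By Theorem \ref{functionals}, $T$ is not $3$-aggregation robust.

Each $T_n$ is weakly continuous. So it remains to show that all but finitely many $T_n$ vanish on a given set $\fS(\mu_1,\mu_2)$. Otherwise there are $\sigma_n\in\fS(\mu_1,\mu_2)$ with $T_n(\sigma_n)>0$ for infinitely many $n$. Along these $n$ we have $d_{\rm P}(\sigma_n,\nu_n)<1/n$, so that $\sigma_n\to\delta_0$ weakly and $\delta_0\in\fS(\mu_1,\mu_2)$. Lemma \ref{constraints}(i) then gives $|\widehat\mu_1(t_n)|<1/2$ for these $n$. This contradicts $t_n\to0$. \qed

\subsubsection{Proof of part (ii)}

\emph{Step 1: The functional.} For $n\ge2$ put $r_{n,n}:=1$ and $r_{n,i-1}:=n^{-2}r_{n,i}^p$ for $i=n,\dots,2$. Let $t_{n,i}:=nr_{n,i}/r_{n,1}$ and $\varepsilon_n:=n^{-2}t_{n,n}^{1-p}\le n^{-2}$. Then
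\begin{equation}\label{scales}
 n=t_{n,1}\le\dots\le t_{n,n}\qquad\text{and}\qquad t_{n,i-1}=\varepsilon_nt_{n,i}^p\quad\text{for }2\le i\le n .
\end{equation}
The functions $\Pi^\pm_\nu$ are continuous, attain every positive value, and are strictly monotone where they are positive. So the equations
$$
 \Pi^+_\nu\big(t_{n,i}+A_{n,i}(\nu)\big)=i\varepsilon_n,\qquad\Pi^-_\nu\big(B_n(\nu)\big)=\varepsilon_n/2
$$
define monetary risk functionals $A_{n,i}$ and $B_n$ on $\cM(L^p)$. By (II) and \eqref{quantile}, weak convergence within an aggregation set implies uniform convergence of $\Pi^\pm$. Hence these functionals are aggregation robust. Put
$$
 R_{n,i}:=\frac in+\min\{A_{n,i},B_n\},\qquad R:=\max\Big\{m,\ \sup_{n\ge2}\max_{1\le i\le n}R_{n,i}\Big\}.
$$
Jensen's inequality gives $B_n\le m+\varepsilon_n/2$. So $R$ is finite, and it is a monetary risk functional.

\emph{Step 2: $R$ is not $3$-aggregation robust.} We have $A_{n,i}(\delta_0)\le-t_{n,i}\le-1$, and hence $R(\delta_0)=0$. Let $\nu_n$ put mass $n\varepsilon_n/t_{n,n}$ at $2t_{n,n}$ and the remaining mass at $0$. Then $A_{n,n}(\nu_n)=0\le B_n(\nu_n)$, so $R(\nu_n)\ge1$. But $\int|x|^p\,\nu_n(dx)=2^p/n\to0$. Thus $R$ is not $(\psi_k)$-weakly continuous, and the claim follows from Theorems \ref{functionals} and \ref{nabla}.

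\emph{Step 3: $R$ is $2$-aggregation robust.} Let $\mu_1,\mu_2\in\cM(L^p)$. As a supremum of continuous functions, $R$ is lower semicontinuous on $\fS(\mu_1,\mu_2)$. Suppose that it is not upper semicontinuous there. Then there are $\eta>0$ and $\sigma_k\to\sigma$ in $\fS(\mu_1,\mu_2)$ with $R(\sigma_k)>R(\sigma)+\eta$ for all $k$. Since $m(\sigma_k)=m(\sigma)\le R(\sigma)$, we find indices $n=n_k$ and $i=i_k$ such that
\begin{equation}\label{violation}
 \min\{A_{n,i}(\sigma_k),B_n(\sigma_k)\}>c_k:=R(\sigma)+\eta-i/n .
\end{equation}
The continuity of each single $R_{n,i}$ forces $n_k\to\infty$. Passing to a subsequence, we may assume that $c_k\to c\in\R$. By \eqref{violation},
\begin{equation}\label{two bounds}
 \Pi^+_{\sigma_k}(t_{n,i}+c_k)\ge i\varepsilon_n\qquad\text{and}\qquad\Pi^-_{\sigma_k}(c_k)\le\varepsilon_n/2 .
\end{equation}
The second inequality gives $\Pi^-_\sigma(c)=0$ in the limit. Therefore $B_j(\sigma)\ge c$ for all $j$, and $c\le m(\sigma)\le R(\sigma)$. It follows that $\lim_ki_k/n_k=R(\sigma)+\eta-c\ge\eta$, and so $i\ge2$ for large $k$.

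Put $t:=(t_{n,i}+c_k)/2$ and $s:=t_{n,i-1}+c$. For large $k$ we have $t\ge t_{n,i}/3$ and $|c_k|\le s\le2t_{n,i-1}$. Since the marginals have finite $p$-th moments, $x^p\tau(x)\to0$ as $x\to\infty$. So \eqref{scales} gives, for large $k$,
$$
 2s\,\tau(t)\le4\varepsilon_n\,t_{n,i}^p\,\tau(t_{n,i}/3)\le\varepsilon_n/2 .
$$
Lemma \ref{constraints}(ii) with $\sigma'=\sigma_k$, together with \eqref{two bounds}, now yields $\Pi^+_\sigma(t_{n,i-1}+c)\ge(i-1)\varepsilon_n$. This means that $A_{n,i-1}(\sigma)\ge c$. Hence
$$
 R(\sigma)\ge R_{n,i-1}(\sigma)\ge\frac{i_k-1}{n_k}+c\ \longrightarrow\ R(\sigma)+\eta ,
$$
which is a contradiction. \qed

\end{document}
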